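# Resetting at Failure: A Short Proof of the Freedman-Type Safety Bound for Discrete-Time Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic safety guarantee has to control a whole trajectory, and martingale maximal inequalities are the usual tool for this. Cosner, Culbertson, and Ames used Freedman's inequality to bound the probability of leaving a safe set within $K$ steps. Their bound applies when the barrier function satisfies a drift condition that leaves a nonnegative safety margin, has prediction errors bounded on one side, and has bounded conditional variance. We give a short, self-contained proof of the same bound. The barrier value is reset to zero at the first failure, after which its Laplace transform obeys a one-step recursion. Iterating that recursion proves the theorem. No supermartingale, Doob decomposition, optional stopping theorem, or maximal inequality is used, and the hypotheses are needed only while the trajectory remains safe.

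## I. Introduction

A control system is safe when its state stays in a prescribed set. Discrete-time control barrier functions (DTCBFs) [2] enforce this by limiting how fast a scalar measure of safety may decay. Under random disturbances, this limit is often imposed only in expectation, and one then needs to bound the probability of failure over a finite horizon.

Martingale methods supply such bounds [3]–[5], traditionally through Ville's inequality and an upper bound on the barrier function. Cosner, Culbertson, and Ames [1, Thm. 3] replaced that upper bound by assumptions on the one-step prediction error. Their proof builds a supermartingale, takes its Doob decomposition, and applies Freedman's inequality [6]. A recent extension to unbounded errors follows the same route [7].

Several related tools are available. Keevash [8, Sec. 8] gives a short proof of Freedman's inequality for bounded increments by optional stopping. Fushimi, Hoshino, and Nishimura [9] apply Ville's inequality to time-dependent transforms of the barrier function. Barrier-based bounds have also been derived by backward dynamic programming [10], [11].

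This paper instead follows a single expectation forward in time. Its contributions are (1) a three-step proof of [1, Thm. 3] from the basic properties of conditional expectation, and (2) short derivations, by the same argument, of the Ville-based bound and of the input-to-state safety corollary in [1].

The ingredients have precedents. The one-step exponential estimate and the final choice of parameter are those of Bennett [12] and Freedman [6]. Resetting is a variant of the classical device of stopping a process at its exit, used for barrier functions in [3], [9], [13]. Recursions for moment generating functions appear in drift analysis [14] and stochastic approximation [15], [16], and [16] combines them with indicators of decreasing events. Our contribution is to assemble these ideas into a direct proof of the safety bound.

## II. Background

We work on a probability space with a filtration $(\mathscr F_k)_{k\ge0}$. The closed-loop system is

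$$
\mathbf x_{k+1}=\mathbf F(\mathbf x_k,\mathbf k(\mathbf x_k),\mathbf d_k), \tag{1}
$$

with a deterministic initial state $\mathbf x_0\in\mathbb R^n$, a feedback controller $\mathbf k$, and $\mathscr F_{k+1}$-measurable disturbances $\mathbf d_k$. All maps are measurable, so $\mathbf x_k$ is $\mathscr F_k$-measurable. Relations between random variables are understood almost surely.

### A. Safe Sets and Barrier Conditions

The safe set is $\mathcal C=\{\mathbf x: h(\mathbf x)\ge0\}$ for a function $h:\mathbb R^n\to\mathbb R$. As in [1], each $h(\mathbf x_k)$ is assumed integrable. Write

$$
h_k\triangleq h(\mathbf x_k),\qquad
\mu_k\triangleq\mathbb E[h_{k+1}\mid\mathscr F_k],\qquad
S_k\triangleq\{h_0\ge0,\dots,h_k\ge0\}.
$$

Thus $S_k\in\mathscr F_k$ is the event that the system has been safe through time $k$.

**Definition 1** ($K$-step exit probability). For an integer $K\ge1$, set $P_u(K,\mathbf x_0)\triangleq1-\mathbb P(S_K)$.

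For $\alpha\in(0,1]$ and $c\ge0$, we consider the drift condition

$$
\mu_k\ge\alpha h_k-c \tag{2}
$$

and its safety margin over $K$ steps,

$$
\lambda\triangleq\alpha^Kh_0-c\sum_{i=0}^{K-1}\alpha^i. \tag{3}
$$

This covers both cases of [1, Thm. 3]:

- The **DTCBF condition** has $c=0$, so $\lambda=\alpha^Kh_0$.
- The **$c$-martingale condition** has $\alpha=1$, so $\lambda=h_0-cK$.

### B. The Existing Martingale-Based Proof

For $\ell\ge0$ and $\xi>0$, let

$$
H(\ell,\xi)\triangleq\left(\frac{\xi^2}{\ell+\xi^2}\right)^{\ell+\xi^2}e^{\ell}.
$$

Freedman's inequality concerns a martingale that starts at $0$, has increments at most $1$, and has predictable quadratic variation at most $\xi^2$. It says that the martingale reaches level $\ell$ with probability at most $H(\ell,\xi)$.

The proof in [1] passes through four auxiliary processes. A horizon-dependent rescaling turns $h_k$ into a supermartingale, and Doob's decomposition turns that into a martingale. The proof of Freedman's inequality then forms an exponential supermartingale and its stopped version. We use none of these constructions or results below.

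## III. Safety Guarantees by Resetting at Failure

We first prove the main bound. We then compare the proof and the bound with existing ones, and treat enlarged safe sets.

### A. Main Result: A Direct Proof of the Safety Bound

**Theorem 1** (cf. [1, Thm. 3]). *Let $K\ge1$, $\sigma,\delta>0$, $\alpha\in(0,1]$, and $c\ge0$. Suppose that for $0\le k<K$, the drift condition (2) and the bounds*

$$
\mu_k-h_{k+1}\le\delta,\qquad \operatorname{Var}(h_{k+1}\mid\mathscr F_k)\le\sigma^2 \tag{4}
$$

*hold on $S_k$. If the margin $\lambda$ in (3) is nonnegative, then*

$$
P_u(K,\mathbf x_0)\le H\!\left(\frac\lambda\delta,\frac{\sigma\sqrt K}{\delta}\right). \tag{5}
$$

In [1], conditions (2) and (4) are assumed on the whole probability space. The requirement $\lambda\ge0$ is implicit there, since $H$ is introduced only for a nonnegative first argument. Section IV shows that it cannot be dropped.

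The proof has three steps: **(Step 1)** reset the barrier value to zero at failure, **(Step 2)** bound the change in its Laplace transform over one step, and **(Step 3)** iterate.

*Proof.* **(Step 1)** Define

$$
g_k\triangleq h_k\mathbf 1_{S_k},\qquad X_k\triangleq(\mu_k-h_{k+1})\mathbf 1_{S_k}.
$$

Since $\lambda\ge0$ forces $h_0\ge0$, we have $g_0=h_0$. For $0\le k<K$,

$$
g_{k+1}\ge\alpha g_k-c-X_k. \tag{6}
$$

On $S_k$, this follows from (2), because $g_{k+1}=\max\{h_{k+1},0\}\ge\mu_k-X_k$. Off $S_k$, it reads $0\ge-c$.

**(Step 2)** Let $\varphi(t)\triangleq(e^{\delta t}-1-\delta t)/\delta^2$. For $x\le\delta$ and $t\ge0$,

$$
e^{tx}\le1+tx+x^2\varphi(t). \tag{7}
$$

Indeed, as functions of $t$, the two sides have the same value and slope at $0$, and their second derivatives satisfy $x^2e^{tx}\le x^2e^{t\delta}$.

By (4) and $S_k\in\mathscr F_k$, we have $X_k\le\delta$, $\mathbb E[X_k\mid\mathscr F_k]=0$, and $\mathbb E[X_k^2\mid\mathscr F_k]\le\sigma^2$. Hence (7) gives

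$$
\mathbb E[e^{tX_k}\mid\mathscr F_k]\le1+\sigma^2\varphi(t)\le e^{\sigma^2\varphi(t)}.
$$

Using (6) and then conditioning on $\mathscr F_k$, we obtain for every $t\ge0$

$$
\mathbb E\big[e^{-tg_{k+1}}\big]
\le\mathbb E\big[e^{ct-\alpha tg_k}\,e^{tX_k}\big]
\le e^{ct+\sigma^2\varphi(t)}\,\mathbb E\big[e^{-\alpha tg_k}\big]. \tag{8}
$$

**(Step 3)** A failure at any time up to $K$ makes $g_K=0$. Applying (8) with the parameters $t,\alpha t,\dots,\alpha^{K-1}t$ in turn therefore gives

$$
P_u(K,\mathbf x_0)\le\mathbb E\big[e^{-tg_K}\big]
\le\exp\Big(\sigma^2\sum_{i=0}^{K-1}\varphi(\alpha^it)-\lambda t\Big). \tag{9}
$$

Since $\varphi$ is increasing on $[0,\infty)$, the exponent is at most $K\sigma^2\varphi(t)-\lambda t$. Put $\ell=\lambda/\delta$ and $\xi=\sigma\sqrt K/\delta$, and choose $t=\delta^{-1}\ln(1+\ell/\xi^2)\ge0$. This upper bound becomes

$$
\xi^2(e^{\delta t}-1-\delta t)-\ell\delta t
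=\ell-(\ell+\xi^2)\ln\!\left(1+\frac{\ell}{\xi^2}\right)
=\ln H(\ell,\xi), \tag{10}
$$

which proves (5). ∎

### B. Comparison of Proofs and Bounds

The estimate (7) and the substitution (10) also occur inside Freedman's proof. The saving is in the probabilistic part of the argument.

| Task | Proof in [1], including Freedman's inequality | Proof above |
|---|---|---|
| Use the drift condition | Horizon-dependent supermartingale and Doob decomposition | Inequality (6) |
| Accumulate the noise | Predictable quadratic variation and exponential supermartingale | Recursion (8) |
| Detect failure at any time | Threshold comparison, stopping time, and optional stopping | $g_K=0$ after failure |

One could also avoid Doob's decomposition by using an exponential transform in the framework of [9], or as a bound on the value function of [10], [11]. Besides (7) and (10), that approach requires choosing a horizon-dependent function and checking its size on unsafe states at every time. It then needs Ville's inequality or a backward induction on exit probabilities. Here the two-line verification of (6) does that work. The process $g_k$ does not depend on $K$, $\alpha$, $c$, $\sigma$, or $\delta$, and the margin (3) comes out of the iteration.

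The same construction gives the Ville-based bound [3]–[5], [1, Thm. 1], by taking the mean of $g_k$ in place of its Laplace transform.

**Proposition 1.** *Suppose that $\mathbf x_0\in\mathcal C$, that $h\le B$ on $\mathcal C$ for some $B>0$, and that (2) holds on $S_k$ for $0\le k<K$. Then $P_u(K,\mathbf x_0)\le1-\lambda/B$.*

*Proof.* Inequality (6) uses only (2), and it gives $\mathbb E[g_{k+1}]\ge\alpha\mathbb E[g_k]-c$. Iterating from $g_0=h_0$ yields $\lambda\le\mathbb E[g_K]\le B\,\mathbb P(S_K)$. ∎

It is noted in [1] that the factor $K$ in (5) can be replaced by $\sum_{i<K}\alpha^{2i}$. The intermediate bound (9) contains this refinement.

**Proposition 2.** *Under the hypotheses of Theorem 1, let $\xi_\alpha\triangleq\frac\sigma\delta\big(\sum_{i=0}^{K-1}\alpha^{2i}\big)^{1/2}$. Then*

$$
P_u(K,\mathbf x_0)\le\inf_{t\ge0}\exp\Big(\sigma^2\sum_{i=0}^{K-1}\varphi(\alpha^it)-\lambda t\Big)
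\le H\!\left(\frac\lambda\delta,\xi_\alpha\right).
$$

*The second inequality is strict if $\alpha<1$, $K\ge2$, and $\lambda>0$.*

*Proof.* The first inequality is (9). The series $\varphi(t)=\sum_{j\ge2}\delta^{j-2}t^j/j!$ shows that $\varphi(at)\le a^2\varphi(t)$ for $a\in(0,1]$ and $t\ge0$, strictly if $a<1$ and $t>0$. Apply this with $a=\alpha^i$, and then use (10) with $\xi=\xi_\alpha$. Under the additional conditions, the chosen $t$ is positive, so the estimate for $i=1$ is strict. ∎

### C. Recovering the Input-to-State Safety Bound

Input-to-state safety [17] concerns enlarged sets $\{\mathbf x:h(\mathbf x)\ge-\epsilon\}$. The corresponding result of [1] follows by shifting $h$.

**Corollary 1** (cf. [1, Cor. 1]). *Suppose that (2) and (4) hold almost surely for $0\le k<K$, with $c=0$, $\alpha\in(0,1)$, and $\sigma,\delta>0$. Let $\epsilon\ge0$ satisfy $h_0\ge-\epsilon$, and put $b_k\triangleq\alpha^kh_0-\delta\sum_{i=0}^{k-1}\alpha^i$. Then*

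$$
\mathbb P\Big\{\min_{0\le k\le K}h_k<-\epsilon\Big\}
\le H\!\left(\frac{\alpha^K(h_0+\epsilon)}{\delta},\xi_\alpha\right)\mathbf 1_{\{b_K\le-\epsilon\}}.
$$

*Proof.* The function $h+\epsilon$ satisfies (4), and it satisfies (2) because $\mu_k+\epsilon\ge\alpha(h_k+\epsilon)$. Proposition 2 gives the bound without the indicator.

Next, $h_{k+1}\ge\mu_k-\delta\ge\alpha h_k-\delta$, so $h_k\ge b_k$ for $k\le K$. The sequence

$$
b_k=\alpha^k\Big(h_0+\frac{\delta}{1-\alpha}\Big)-\frac{\delta}{1-\alpha}
$$

is monotone and starts at $h_0\ge-\epsilon$. If $b_K>-\epsilon$, then $h_k\ge-\epsilon$ for all $k\le K$, and the probability is zero. ∎

## IV. Case Study: A Scalar Random Walk

Consider $x_{k+1}=x_k-c-d_k$ with $h(x)=x$. Let the $d_k$ be independent and centered, with $d_k\le\delta$ and $\operatorname{Var}(d_k)\le\sigma^2$. For the natural filtration, (2) and (4) hold with $\alpha=1$.

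With $c=0$ and $x_0=\lambda\ge0$, Theorem 1 gives

$$
\mathbb P\{d_0+\dots+d_{K-1}>\lambda\}\le H\!\left(\frac\lambda\delta,\frac{\sigma\sqrt K}\delta\right).
$$

This is Bennett's inequality [12] with a common variance bound, so every proof of Theorem 1 also proves that inequality. In this case, Steps 2 and 3 are essentially its textbook proof. Step 1 is the only additional step needed for the full theorem.

The same system shows why the margin must be nonnegative. Take $d_k=0$, $x_0=\tfrac12$, and $c=K=\delta=\sigma=1$, so that $\lambda=-\tfrac12$. Failure is certain, but the formula for $H$ would give $H(-\tfrac12,1)=\sqrt{2/e}<1$.

## V. Conclusion

Resetting the barrier value at failure lets its terminal value record a failure anywhere along the trajectory. The safety bound of [1] then follows by iterating one inequality between Laplace transforms. The argument uses the deterministic per-step variance bound assumed in [1]. It does not reprove the general form of Freedman's inequality, in which only the sum of the conditional variances is controlled, and the safety theorem does not need that generality.
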